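# Keyless Covert Communication via Random Tree Codes: A Short Proof for Channel State Information at Both Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit covert communication over a finite-alphabet memoryless channel whose i.i.d. state is known to the transmitter and the receiver but not to the warden. ZivariFard, Bloch, and Nosratinia gave formulas for its covert capacity with non-causal, causal, and strictly causal state information. We prove the three formulas by one short argument, assuming only that the innocent output distribution has full support and that the set over which the formula optimizes is not empty. The code is a random tree indexed by the message and the states seen so far. Reliability and covertness each follow from one conditional expectation and Jensen's inequality. The proof uses no typicality, block-Markov coding, or key extraction, and it removes the initial secret key of the earlier causal and strictly causal schemes. Two examples show that non-emptiness cannot be dropped and that the cardinality bound in the original causal formula must be enlarged.

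## I. Introduction

A communication is covert if an observer, the warden, cannot tell it apart from the repeated transmission of an innocent symbol. Without a channel state, this typically limits the throughput to the order of $\sqrt n$ bits in $n$ channel uses [1]–[3]. Lee *et al.* [4] showed that Channel State Information (CSI) at the transmitter can raise the throughput to a positive rate, and found the covert capacity when a long secret key is available. ZivariFard, Bloch, and Nosratinia [5] asked whether the state can take the place of the key. Their main result [5, Theorems 1–3] is the covert capacity when the receiver knows the state and the transmitter knows it non-causally, causally, or strictly causally.

The proof in [5] treats the three cases separately. In the non-causal case it draws an independent codeword for each message and state sequence, and analyzes covertness through typical sets. That step is closely related to the general soft-covering lemma of Cuff [6, Sec. VII]. In the other two cases it extracts a key from the states of one block and spends it in the next, as Chia and El Gamal [7] and Han and Sasaki [8] did for wiretap channels. The dependence between blocks must then be controlled, and the first block uses a pre-shared key. Each converse passes through a family of relaxed regions and a proof of their continuity. Later work on action-dependent states retains block-Markov coding and a key of negligible rate [9]. One-shot bounds for quantum channels, proved with Gel'fand-Pinsker coding, give another route to non-causal results [10].

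This paper proves the three formulas together, for finite alphabets, an innocent output distribution of full support, and a non-empty constraint set. The transmitter sends a random letter attached to the message and the state history. The receiver knows the states, so it faces an ordinary random code. The warden faces a tree of possible histories, and we sort these by the time at which they leave the true one. This gives a sum of $n+1$ terms, which replaces the blocks and the keys. In the converse, one convergent subsequence replaces the relaxed regions. The whole proof is in Appendix A. It uses only standard properties of entropy and the inequalities of Jensen and Fano.

The ingredients are known. Treating the encoder's responses to the state as the random object goes back to Shannon [11], and random tree codes are classical; see [12] for their relation to directed polymers. Moving the codebook average inside a logarithm is the method of Hayashi [13] and of Hou and Kramer [14], which [5] also uses. The power bound in Lemma 1 is the one behind the exponents of [13], and our decoding bound is close to that of [15]. Conditioning a sum over a tree on one distinguished path is the spine argument for branching random walks [16]. The two single-letter inequalities in the converse are those of [5]. Our contribution is to apply a tree of state histories to this problem, so that one calculation covers all three cases without a key. We do not treat the bounds of [5] for CSI at the transmitter alone.

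## II. Preliminaries

All alphabets are finite, logarithms are natural, and rates are in nats. We write $s^i=(s_1,\dots,s_i)$, and $\mathbb H$, $\mathbb I$, and $\mathbb D$ denote entropy, mutual information, and relative entropy. An empty product equals $1$.

The channel $W_{Y,Z|X,S}$ is memoryless, with input $X$, state $S$, receiver output $Y$, and warden output $Z$. The states are i.i.d. with law $Q_S$, and we discard states of probability zero. The innocent symbol $x_0$ induces
$$Q_0(z)\triangleq\sum_s Q_S(s)W_{Z|X,S}(z|x_0,s).$$
As in [5], we assume throughout that $Q_0$ has full support, and we set $q\triangleq\min_z Q_0(z)>0$.

A code of length $n$ and rate $R$ carries a message $M$ that is uniform on $N=\lceil e^{nR}\rceil$ values and independent of $S^n$. The input $X_i$ is a deterministic function of $(M,S^n)$, $(M,S^i)$, or $(M,S^{i-1})$ for non-causal, causal, or strictly causal CSI, respectively. The estimate $\hat M$ is a function of $(S^n,Y^n)$. There is no key. The rate $R$ is achievable if some sequence of codes satisfies
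$$P_e\triangleq\mathbb P(\hat M\ne M)\to0,\qquad \delta\triangleq\mathbb D(P_{Z^n}\Vert Q_0^{\otimes n})\to0 .$$
The suprema of the achievable rates are denoted $C_{\text{NC-TR}}$, $C_{\text{C-TR}}$, and $C_{\text{SC-TR}}$.

Single-letter quantities are evaluated under $Q_SP_{X|S}W_{Y,Z|X,S}$ for a kernel $P_{X|S}$. We abbreviate
$$J\triangleq\mathbb I(X;Z|S)-\mathbb H(S|Z)=\mathbb H(Z)-\mathbb H(S)-\mathbb H(Z|X,S).\tag{1}$$
One elementary bound will serve for both reliability and covertness.

**Lemma 1.** *On a finite probability space, let $\Lambda>0$ and $T_0,\dots,T_n\ge0$ satisfy $\mathbb E[\Lambda|\mathcal F]\le1+\sum_kT_k$ for some random variable $\mathcal F$. Then, for $0<\rho\le1$,*
$$\mathbb E[\log\Lambda]\le\frac1\rho\sum_k\mathbb E[T_k^\rho].$$

*Proof.* By Jensen's inequality and the subadditivity of $t\mapsto t^\rho$,
$$\mathbb E[\log\Lambda|\mathcal F]\le\frac1\rho\log\Big[\Big(1+\sum_kT_k\Big)^{\rho}\Big]\le\frac1\rho\log\Big(1+\sum_kT_k^\rho\Big)\le\frac1\rho\sum_kT_k^\rho .$$
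Now take expectations. ∎

## III. Channel State Information at the Transmitter and the Receiver

### A. Non-causal Channel State Information

**Theorem 1.** *Let*
$$\mathcal D\triangleq\big\{P_{X|S}:\ P_Z=Q_0,\ \ \mathbb H(S|Z)>\mathbb I(X;Z|S)-\mathbb I(X;Y|S)\big\}.$$
*If $\mathcal D$ is not empty, then*
$$C_{\text{NC-TR}}=\sup_{\mathcal D}\ \mathbb I(X;Y|S).$$

**Remark 1** (Form of the Statement). The formula in [5] is written as a maximum over $\mathcal D$, so it has no value when $\mathcal D$ is empty. Proposition 2 shows that neither obvious convention extends it to that case. We write a supremum because the constraint is strict. For non-empty $\mathcal D$, the proof shows that this supremum equals the maximum obtained with $\ge$ in place of $>$. The set $\mathcal D$ contains the innocent input whenever that input gives $\mathbb H(S|Z)>0$. The same comments apply to Theorems 2 and 3.

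The proof is given in Appendix A.

### B. Causal Channel State Information

**Theorem 2.** *Let $\mathcal D_{\rm C}$ be the set of laws $Q_SP_U\mathbf 1_{\{X=x(U,S)\}}W_{Y,Z|X,S}$ such that*
$$P_Z=Q_0,\qquad \mathbb H(S|Z)>\mathbb I(U;Z|S)-\mathbb I(U;Y|S),\qquad|\mathcal U|\le|\mathcal S|(|\mathcal X|-1)+1 .$$
*This set is non-empty if and only if $\mathcal D$ is, and in that case*
$$C_{\text{C-TR}}=\sup_{\mathcal D_{\rm C}}\ \mathbb I(U;Y|S)=\sup_{\mathcal D}\ \mathbb I(X;Y|S)=C_{\text{NC-TR}}.$$

**Remark 2** (Cardinality Bound). The bound stated in [5, Theorem 2], with the details omitted, is $|\mathcal U|\le|\mathcal X|+1$. Proposition 1 shows that it is too small in general.

Appendix A proves the formula in terms of $X$, and Appendix B rewrites it in terms of $U$.

### C. Strictly Causal Channel State Information

**Theorem 3.** *Let $\mathcal D_{\rm SC}$ be the set of kernels in $\mathcal D$ that do not depend on $s$, that is, $P_{X|S}=P_X$. If $\mathcal D_{\rm SC}$ is not empty, then*
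$$C_{\text{SC-TR}}=\sup_{\mathcal D_{\rm SC}}\ \mathbb I(X;Y|S).$$

**Remark 3** (Interpretation). By time $k$ the encoder holds about $nR+k\,\mathbb H(S)$ nats of randomness, and simulating $k$ innocent outputs requires about $k\,\mathbb I(X,S;Z)$. The surplus is $nR-kJ$. It is affine in $k$, so it is positive at all times if it is positive at $k=0$ and $k=n$. The message, which is available from the start, therefore does the job of an initial key. The terms of (5) below express these $n+1$ comparisons.

**Remark 4** (Speed of Convergence). In all three theorems, our codes make $P_e$ and $\delta$ vanish exponentially in $n$, while the converse needs only $P_e\to0$ and $\delta=o(n)$.

The proof is given in Appendix A.

## IV. Examples

The two examples explain where our statements differ from those of [5]. They are not used in the proofs of the theorems.

### A. Size of the Auxiliary Alphabet

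Let $\mathcal X=\{1,2,3,4\}$ and $x_0=1$. Let $S$ be uniform on $\{3,4\}$, let $Y=\min\{X,S\}$, and let $Z$ be constant.

**Proposition 1.** *For this channel $C_{\text{C-TR}}=\frac12\log12$. Restricting $\mathcal D_{\rm C}$ to $|\mathcal U|\le|\mathcal X|+1=5$ gives a strictly smaller value.*

*Proof.* Since $Z$ is constant and $\mathbb H(S)>0$, every input law meets the two constraints involving $Z$. The objective is $\mathbb H(Y|S)\le\frac12(\log3+\log4)$. Equality holds exactly when $Y$ is uniform on $\{1,\dots,s\}$ given each $S=s$, which a suitable $P_{X|S}$ attains.

Equality with an auxiliary $U$ requires a partition of its atoms into four classes of mass $1/4$, and another into three classes of mass $1/3$. If there are at most five atoms, the first partition forces three of them to have mass $1/4$. These three lie in different classes of the second partition, and each of those classes needs a further atom. That makes six atoms, a contradiction. By compactness the restricted supremum is attained, so it is strictly smaller. ∎

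### B. An Empty Constraint Set

Let the state be constant, $\mathcal X=\{0,1,x_0\}$, and $Y=Z\in\{0,1\}$. The inputs $0$ and $1$ are flipped with probability $p\in[0,\frac12)$, and $x_0$ produces a fair bit.

**Proposition 2.** *For this channel $\mathcal D$ is empty, and the formula with $\ge$ in place of $>$ has a positive value. The covert capacity is $\log2$ if $p=0$ and is zero if $p>0$.*

Thus the supremum over an empty set cannot be read as zero, and it cannot be replaced by the relaxed formula.

*Proof.* For every input law, $\mathbb H(S|Z)=0=\mathbb I(X;Z|S)-\mathbb I(X;Y|S)$. The uniform law on $\{0,1\}$ gives $P_Z=Q_0$ and $\mathbb I(X;Y|S)>0$. For $p=0$, uncoded transmission achieves $\log2$.

Let $p>0$, and take codes with $P_e,\delta\to0$ and decoders $g$. Let $\Gamma$ be the law of $(g(\tilde Z^n),\tilde Z^n)$ for uniform $\tilde Z^n$. The total variation between $P_{M,Z^n}$ and $\Gamma$ is at most $P_e+\sqrt{\delta/2}$, by the triangle inequality and Pinsker's inequality.

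Suppose the codeword of $m$ has a non-innocent letter at position $i$. Pair the outputs that differ only at $i$. On a pair of total mass $a$, the values of $P_{M,Z^n}(m,\cdot)$ are $(1-p)a$ and $pa$. The two values of $\Gamma(m,\cdot)$ are either equal or include a zero. Hence
$$\sum_{m,z^n}|P_{M,Z^n}(m,z^n)-\Gamma(m,z^n)|\ge\min\{p,1-2p\}\;\mathbb P\big(X^n\ne(x_0,\dots,x_0)\big).$$
So the all-innocent codeword is sent with probability tending to one. The messages sharing that codeword contribute at most $1/N$ to the probability of correct decoding. Therefore $N=1$ for large $n$. ∎

## V. Conclusion

For finite alphabets, an innocent output distribution of full support, and a non-empty constraint set, one random tree code achieves the covert capacity in all three models with CSI at both terminals. The state never has to be converted into a key, and no key is needed to start. The argument relies on the receiver knowing the path taken through the tree. Whether it extends to CSI at the transmitter alone is left open.

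## Appendix A: Proof of Theorems 1–3

In the strictly causal case, "kernel" means a kernel that does not depend on $s$, and $\mathcal D$ stands for $\mathcal D_{\rm SC}$. By (1), $\mathcal D$ is the set of kernels with $P_Z=Q_0$ and $J<\mathbb I(X;Y|S)$. Every causal code is also a non-causal code, so we need only causal and strictly causal constructions.

### A. Achievability Proof

Fix a kernel in $\mathcal D$. Rate zero is achieved by sending $x_0$, so assume $\mathbb I(X;Y|S)>0$. It suffices to achieve every $R$ with
$$\max\{0,J\}<R<\mathbb I(X;Y|S).\tag{2}$$

*Codebook Generation:* For each message $m$, each $1\le i\le n$, and each $s^i\in\mathcal S^i$, independently draw a letter $c(m,s^i)\sim P_{X|S}(\cdot|s_i)$. In the strictly causal case, make one independent draw from $P_X$ for each $(m,s^{i-1})$, and use it as $c(m,s^i)$ for all $s_i$.

*Encoding:* The transmitter sends $X_i=c(M,S^i)$.

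Below, $P_e$, $\delta$, and $P_{Z^n}$ refer to the codebook drawn, while $\mathbb E$ also averages over the codebook. Let $\mathcal F=(M,S^n,X^n,Y^n,Z^n)$. The pair $(M,S^n)$ is independent of the codebook and selects $n$ distinct draws, and the codebook affects $\mathcal F$ only through them. This has two consequences.

- **(F1)** The tuples $(S_i,X_i,Y_i,Z_i)$ are i.i.d. with law $Q_SP_{X|S}W_{Y,Z|X,S}$.
- **(F2)** Given $\mathcal F$, the draws that were not selected remain independent and keep their laws. They include $c(m,s^i)$ whenever $(m,s^{i-1})\ne(M,S^{i-1})$.

Define the almost surely positive random variables
$$A_i\triangleq\frac{P_{Y|S}(Y_i|S_i)}{W_{Y|X,S}(Y_i|X_i,S_i)},\qquad B_i\triangleq\frac{Q_S(S_i)\,W_{Z|X,S}(Z_i|X_i,S_i)}{Q_0(Z_i)} .$$
By (F1), each sequence is i.i.d. By (1) and $P_Z=Q_0$,
$$\mathbb E[\log A_1]=-\mathbb I(X;Y|S),\qquad\mathbb E[\log B_1]=J.\tag{3}$$

*Covert Analysis:* By the definition of relative entropy, $\mathbb E[\delta]=\mathbb E[\log\Lambda_Z]$, where
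$$\Lambda_Z\triangleq\frac{P_{Z^n}(Z^n)}{Q_0^{\otimes n}(Z^n)}=\frac1N\sum_{m,s^n}\prod_{i=1}^n\frac{Q_S(s_i)\,W_{Z|X,S}(Z_i|c(m,s^i),s_i)}{Q_0(Z_i)} .$$
Let $b_i(m,s^i)$ be the conditional expectation of the $i$th factor given $\mathcal F$. Along a fixed path $(m,s^n)$, each letter is either determined by $\mathcal F$ or is a separate unselected draw. By (F2), the factors are therefore conditionally independent, and
$$\mathbb E[\Lambda_Z|\mathcal F]=\frac1N\sum_{m,s^n}\prod_{i=1}^nb_i(m,s^i).\tag{4}$$
The factors have three properties:

- **(a)** $b_i(M,S^i)=B_i$.
- **(b)** $\sum_{s_i}b_i(m,s^i)\le1/q$ always, because $W_{Z|X,S}\le1$.
- **(c)** If $(m,s^{i-1})\ne(M,S^{i-1})$, then $\sum_{s_i}b_i(m,s^i)=P_Z(Z_i)/Q_0(Z_i)=1$, by (F2).

Evaluate the sum in (4) over $s_n$ first, then over $s_{n-1}$, and so on. By (c), each $m\ne M$ contributes exactly $1$.

For $m=M$, group the sequences $s^n$ by the length $k\in\{0,\dots,n\}$ of their longest common prefix with $S^n$. In group $k$, the factors with $i\ge k+2$ sum to $1$ by (c). Factor $k+1$, if present, sums to at most $1/q$ by (b). The first $k$ factors give $B_1\cdots B_k$ by (a). Since $q\le1$ and $N\ge e^{nR}$,
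$$\mathbb E[\Lambda_Z|\mathcal F]\le1+\frac{e^{-nR}}q\sum_{k=0}^nB_1\cdots B_k.\tag{5}$$

*Decoding and Error Probability Analysis:* The receiver chooses a message of largest posterior probability given $(S^n,Y^n)$. The posterior probability of the transmitted message is $1/\Lambda_Y$, where
$$\Lambda_Y\triangleq\sum_m\prod_{i=1}^n\frac{W_{Y|X,S}(Y_i|c(m,S^i),S_i)}{W_{Y|X,S}(Y_i|X_i,S_i)} .$$
The largest posterior probability is at least this one, so
$$\mathbb E[P_e]\le\mathbb E[1-1/\Lambda_Y]\le\mathbb E[\log\Lambda_Y].$$
The term $m=M$ of $\Lambda_Y$ equals $1$. By (F2), every other term has conditional mean $A_1\cdots A_n$. Since $N-1\le e^{nR}$,
$$\mathbb E[\Lambda_Y|\mathcal F]\le1+e^{nR}A_1\cdots A_n.\tag{6}$$

*Choice of a Code:* Applying Lemma 1 to (5) and (6) gives, for $0<\rho\le1$,
$$\mathbb E[P_e+\delta]\le\frac1\rho\big(e^{\rho R}\,\mathbb E[A_1^\rho]\big)^n+\frac{n+1}{\rho\,q^\rho}\max\big\{e^{-\rho R},\ e^{-\rho R}\,\mathbb E[B_1^\rho]\big\}^n.\tag{7}$$
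The three functions $e^{\rho R}\mathbb E[A_1^\rho]$, $e^{-\rho R}$, and $e^{-\rho R}\mathbb E[B_1^\rho]$ equal $1$ at $\rho=0$. By (3), their derivatives there are $R-\mathbb I(X;Y|S)$, $-R$, and $J-R$, all of which are negative by (2). For a small fixed $\rho>0$, the right-hand side of (7) therefore vanishes exponentially in $n$. For each $n$, some codebook does at least as well as the average. Hence $R$ is achievable. ∎

### B. Converse Proof

Take codes of rate $R$ with $P_e\to0$ and $\delta=o(n)$. For the code of length $n$, let $(S,X,Y,Z)$ have the average of the $n$ laws of $(S_i,X_i,Y_i,Z_i)$. This average equals $Q_SP^{(n)}W_{Y,Z|X,S}$, where $P^{(n)}=\frac1n\sum_iP_{X_i|S_i}$. With strictly causal CSI, $X_i$ is independent of $S_i$, so $P^{(n)}$ does not depend on $s$.

The input $X^n$ is a function of $(M,S^n)$ and the channel is memoryless. Hence
$$\mathbb H(Y^n|M,S^n)=n\mathbb H(Y|X,S),\qquad\mathbb H(Z^n|M,S^n)=n\mathbb H(Z|X,S).$$
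Fano's inequality and $\mathbb H(Y^n|S^n)\le n\mathbb H(Y|S)$ give
$$(1-P_e)\log N-\log2\le\mathbb I(M;Y^n|S^n)\le n\mathbb I(X;Y|S).\tag{8}$$
Expanding the relative entropy gives
$$\delta=\big[n\mathbb H(Z)-\mathbb H(Z^n)\big]+n\mathbb D(P_Z\Vert Q_0),$$
and both terms are non-negative. Thus $\mathbb D(P_Z\Vert Q_0)\le\delta/n$, and
$$n\mathbb H(Z)-\delta\le\mathbb H(Z^n)\le\mathbb H(M,S^n,Z^n)=\log N+n\mathbb H(S)+n\mathbb H(Z|X,S).\tag{9}$$
The set of kernels is compact, so a subsequence of $P^{(n)}$ converges to a kernel $P$. Divide (8) and (9) by $n$ and pass to the limit. By continuity and (1), the kernel $P$ satisfies
$$P_Z=Q_0,\qquad J\le R\le\mathbb I(X;Y|S).$$

It remains to make the constraint strict. The kernels with $P_Z=Q_0$ form a convex set. On that set $J$ is affine by (1), and $\mathbb I(X;Y|S)$ is concave. Pick $P'\in\mathcal D$. The concave function $\mathbb I(X;Y|S)-J$ is non-negative at $P$ and positive at $P'$, so $(1-t)P+tP'\in\mathcal D$ for $0<t\le1$. Letting $t\to0$ gives $R\le\sup_{\mathcal D}\mathbb I(X;Y|S)$. ∎

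## Appendix B: The Auxiliary Form of Theorem 2

If $X=x(U,S)$, then $\mathbb H(Y|U,S)=\mathbb H(Y|X,S)$, and likewise for $Z$. Hence $\mathbb I(U;Y|S)=\mathbb I(X;Y|S)$ and $\mathbb I(U;Z|S)=\mathbb I(X;Z|S)$. Every law in $\mathcal D_{\rm C}$ thus induces a kernel in $\mathcal D$ with the same objective value.

Conversely, every kernel arises from some $U$ independent of $S$, by the usual functional representation [17]. For each $s$, cut $[0,1)$ into consecutive intervals of lengths $P_{X|S}(x|s)$, labeled by $x$. Together the cuts create at most $|\mathcal S|(|\mathcal X|-1)+1$ cells. Let $U$ be the cell containing an independent uniform point, and let $x(u,s)$ be the label that state $s$ assigns to cell $u$. Then $x(U,S)$ has conditional law $P_{X|S}$. The two sets $\mathcal D$ and $\mathcal D_{\rm C}$ therefore yield the same objective values. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, pp. 1921–1930, 2013.

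[2] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3493–3503, 2016.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, pp. 2334–2354, 2016.

[4] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 9, pp. 2310–2319, 2018.

[5] H. ZivariFard, M. R. Bloch, and A. Nosratinia, "Keyless covert communication via channel state information," arXiv:2003.03308, 2020. Statements and numbering refer to the arXiv text.

[6] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7071–7096, 2013.

[7] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 2838–2849, 2012.

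[8] T. S. Han and M. Sasaki, "Wiretap channels with causal state information: Strong secrecy," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, pp. 6750–6765, 2019.

[9] H. ZivariFard and X. Wang, "Covert communication via action-dependent states," arXiv:2501.13212, 2025.

[10] H. ZivariFard, R. A. Chou, and X. Wang, "Covert communication and key generation over quantum state-dependent channels," arXiv:2511.17504, 2025.

[11] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, no. 4, pp. 289–293, 1958.

[12] N. Merhav, "On the statistical physics of directed polymers in a random medium and their relation to tree codes," arXiv:0812.2454, 2008.

[13] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011; arXiv:0904.0308.

[14] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop Inf. Theory*, 2013, pp. 76–81.

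[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013, pp. 1287–1291.

[16] R. Lyons, "A simple path to Biggins' martingale convergence for branching random walk," in *Classical and Modern Branching Processes*. Springer, 1997, pp. 217–222.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2012.
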